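# Timing Resonance in Edge-Consensus Learning With Once-per-Round Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge-Consensus Learning with implicit stochastic variance reduction (ECL-ISVR) sends one message over each directed link in every round of local updates, at a time that may vary. We ask whether this time matters, and answer for exact gradients and worst-case timing. Consider any connected graph whose spectral gap $\delta$ is below an absolute constant, and any sufficiently small step size. Both the PDMM and the ADMM flavor can then diverge exponentially on perfectly conditioned quadratics, even when mistimed rounds are of order $\delta^{-1/2}$ rounds apart. For the ADMM flavor this spacing is tight up to a constant factor: with wider spacing and small steps, it finds stationary points of smooth non-convex costs, whatever happens inside the mistimed rounds. For strongly convex costs on rings, we also determine the tolerated spacing, up to a constant factor, over a range of larger steps. Finally, on a large tree with two hubs, divergence at small steps requires only that one message be delivered one iteration early in a periodic set of rounds.

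## 1. Introduction

When training data stay at the nodes of a network, it is desirable to perform many local updates per message and to avoid waiting for neighbors. Edge-Consensus Learning (ECL) (Niwa et al., 2020) does both by means of a primal-dual formalism. Niwa et al. (2021) selected its penalty so that the dual variables act as control variates. The result, ECL-ISVR, has two flavors, PDMM-ISVR and ADMM-ISVR.

Their communication model is a very mild form of asynchrony. Each directed link carries exactly one message per round of $K$ local updates. Nothing is lost, and no link is used more often than another. Only the moment of delivery varies. Neither this moment nor the spectral gap appears in their convergence theorem, and one might expect a small step size to make timing irrelevant.

In this paper, we ask: *does it matter when, within its round, a message is delivered?* Call a round mistimed unless all its messages arrive at its end. Let $\gamma=\mu(K-1)$, where $\mu$ is the step size. With exact gradients, we obtain the following answers.

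- On every connected graph with a small enough gap $\delta$, both flavors can diverge for every sufficiently small $\gamma>0$. Mistimed rounds of order $\delta^{-1/2}$ apart suffice (Theorem 1).
- On a large tree with two hubs and at small steps, the timing of a single message per round suffices. This extends to relaxed ADMM with exact local minimization and a large penalty (Theorem 2).
- For $\alpha$-strongly convex, $\beta$-smooth costs and $\gamma\beta\le1/14$, ADMM-ISVR contracts on the time scale $H=1/(\gamma\alpha)+\gamma\beta/\delta$ if mistimed rounds are at least $C\sqrt H$ apart (Theorem 3).
- For smooth non-convex costs and $\gamma\beta\le c\delta$, a spacing of $C\delta^{-1/2}$ suffices for ADMM-ISVR (Theorem 4).

The positive and negative results match up to constant factors on every graph for small steps, and on rings over a range of larger steps (Corollary 5). Convergence refers to the degree-weighted average cost, which is the ordinary average on regular graphs (Sec. 4.2). Our diverging schedules are deterministic, and we make no claim about independent uniformly random timing.

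## 2. Preliminary steps

### 2.1. Network settings and symbols

The graph is undirected and connected, with at least two nodes. Node $i$ has a cost $f_i$, a model $w_i$ and $E_i$ neighbors, which form the set $\mathcal E_i$. Put $E=\sum_iE_i$ and $\pi_i=E_i/E$. For stacked node variables $\boldsymbol w$ and variables $\boldsymbol s$ on directed links, we use

$$\|\boldsymbol w\|^2=\sum_i\pi_i|w_i|^2,\qquad \|\boldsymbol s\|^2=\frac1E\sum_i\sum_{j\in\mathcal E_i}|s_{i|j}|^2,$$

with the associated inner products. Define

$$(\mathbf M\boldsymbol s)_i=\frac1{E_i}\sum_{j\in\mathcal E_i}s_{i|j},\qquad (\mathbf L\boldsymbol w)_i=w_i-\frac1{E_i}\sum_{j\in\mathcal E_i}w_j .$$

The operator $\mathbf L$ is self-adjoint with spectrum in $[0,2]$, and $\delta$ is its smallest positive eigenvalue. Its negative powers act on vectors of mean zero. We write $\bar w=\sum_i\pi_iw_i$, $\Pi\boldsymbol w=\boldsymbol w-\bar w$ and $\nabla F(\boldsymbol w)=(\nabla f_i(w_i))_i$.

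Rounds are numbered $r=0,1,\dots$, and a superscript $r$ marks the start of round $r$. Throughout, $K\ge2$ and

$$\chi=1-1/K,\qquad a=\chi^K\in[1/4,1/e],\qquad \rho=1-a .$$

The constants $c$, $C$ and those in $O(\cdot)$ are absolute, except in Theorem 2 and its proof.

### 2.2. Definitions

(D1) **$\beta$-smooth**: each $\nabla f_i$ is $\beta$-Lipschitz.

(D2) **$\alpha$-strongly convex**: each $f_i-\frac\alpha2|\cdot|^2$ is convex, with $\alpha>0$.

(D3) **Schedule**: each directed link is assigned one inner iteration in $\{1,\dots,K\}$ in each round. A round is *synchronous* if all links are assigned $K$, and *mistimed* otherwise.

(D4) **$T$-sparse**: every mistimed round is immediately preceded by at least $T-1$ synchronous rounds. Every schedule is 1-sparse.

## 3. Asynchronous primal-dual methods and their guarantees

Most guarantees for asynchronous ADMM assume random activations (Iutzeler et al., 2013; Wei & Ozdaglar, 2013; Peng et al., 2016; Bastianello et al., 2021). Zhang & Heusdens (2017) treat PDMM with one fixed cyclic order of the nodes. Chow et al. (2017) study cyclic updates of nonexpansive maps with small relaxation parameters, and Carnevale et al. (2023) allow deterministic activations in a different, tracking-based method. Takezawa et al. (2022) observed that the proofs of Niwa et al. (2021) rely on approximations. They analyzed a synchronous generalization of ECL, and noted that their rates do not cover ECL itself.

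The closest counterexamples we know are of two kinds. Hale et al. (2017) let two agents hold different dual values for hundreds of iterations. Chen et al. (2016) show that ADMM with three primal blocks can diverge. Our examples use the ordinary two-block consensus splitting, and every link is refreshed in every round. To our knowledge, no earlier work shows divergence of ECL in this model or identifies how much mistiming it tolerates.

The mechanism is classical parametric resonance (Landau & Lifshitz, 1976), also familiar from switching between stable oscillators (Liberzon, 2003). Our contribution is to show that timing alone produces it, and to locate the threshold.

## 4. Primal-dual formalism

### 4.1. Update rules of ECL-ISVR

In Algorithm 2 of Niwa et al. (2021), put $s_{i|j}=\mathbf A_{i|j}^{\mathrm T}z_{i|j}$, and split it into

$$m_{i|j}=\tfrac12(s_{i|j}+s_{j|i}),\qquad \lambda_{i|j}=\tfrac12(s_{i|j}-s_{j|i}).$$

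In each inner iteration, all nodes first perform

$$\boldsymbol w\leftarrow\boldsymbol w+\boldsymbol v/K,\qquad \boldsymbol v=\mathbf M\boldsymbol s-\boldsymbol w-\gamma\nabla F(\boldsymbol w).\tag{1}$$

The messages assigned to this iteration are then delivered simultaneously. A message from $j$ to $i$ performs

$$s_{i|j}\leftarrow s_{i|j}+2\theta u_{i|j},\qquad u_{i|j}=w_j-m_{i|j},\tag{2}$$

where $\theta=1$ for PDMM-ISVR and $\theta=1/2$ for ADMM-ISVR. If both directions of a link are served together, then

$$m_{i|j}\leftarrow(1-2\theta)m_{i|j}+\theta(w_i+w_j),\qquad \lambda_{i|j}\leftarrow\lambda_{i|j}+\theta(w_j-w_i).\tag{3}$$

We initialize $w_i=s_{i|j}=w^0$. For $w^0=0$, which all our counterexamples use, this is the initialization of the original algorithm.

### 4.2. Problem definition

A state with $\boldsymbol v=0$ and $\boldsymbol u=0$ is fixed under every schedule. In such a state all $w_i$ and $m_{i|j}$ agree, and $\mathbf M\boldsymbol\lambda=\gamma\nabla F(\boldsymbol w)$. Since $\mathbf M\boldsymbol\lambda$ has mean zero, the common model is a stationary point of

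$$f=\sum_i\pi_if_i .$$

Timing therefore affects only the stability of these states. We address two problems.

(P1) Can a schedule make the iterates diverge at arbitrarily small step sizes?

(P2) How far apart must mistimed rounds be to exclude this?

## 5. Divergence of ECL-ISVR

### 5.1. The correspondence between timing and resonance

Let $\mathbf L\phi=\ell\phi$ with $\phi\ne0$ and $\ell>0$. Take $f_i(w)=\frac\alpha2(w-\phi_i)^2$, so that $f$ is minimized at $0$, and put $g=\gamma\alpha$. Suppose that all messages of a round share one delivery time.

By (1) and (3), the vectors $\boldsymbol w$, $\mathbf M\boldsymbol m$ and $\mathbf M\boldsymbol\lambda$ remain multiples of $\phi$. Write $\boldsymbol w=w\phi$, $\boldsymbol v=v\phi$ and $\mathbf M\boldsymbol\lambda=(b-g)\phi$. Initially $(w,v,b)=(0,g,g)$.

Each inner iteration multiplies $v$ by $1-(1+g)/K$. Let $a_\tau$ be the $\tau$-th power of this factor, and let $\varsigma=1-2\theta$. Then $\tau$ inner iterations followed by an exchange give

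$$w'=w+\frac{1-a_\tau}{1+g}\,v,\qquad v'=\varsigma a_\tau v+2\theta\big(b-(\ell+g)w'\big),\qquad b'=b-\theta\ell w'.\tag{4}$$

For small $\ell$ and $g\ll\sqrt\ell$, the pair $(w,b)$ oscillates with frequency of order $\sqrt\ell$. Its damping is only of order $\ell+g$.

Now deliver one round's messages at inner iteration 1. The intervals $K,K$ become $1,2K-1$. Since $1-\chi^\tau$ is concave in $\tau$, the model travels less, while $b$ still receives two updates. The amplitude changes by a relative amount of order $\sqrt\ell$, with a sign that depends on the phase. Repeating this at favorable phases, $T$ rounds apart, gains order $\sqrt\ell/T$ per round. Theorem 1 makes the comparison with the damping rigorous.

### 5.2. Diverging schedules

**Theorem 1 (every graph).** *There is an absolute constant $c_1>0$ with the following property. Let $\theta\in\{1/2,1\}$, take the costs of Sec. 5.1, and let $w^0=0$. If $\gamma>0$ and the integer $T\ge1$ satisfy*

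$$T(\ell+\gamma\alpha)\le c_1\sqrt\ell,$$

*then some $T$-sparse schedule gives*

$$\limsup_{r\to\infty}\frac1r\log\|\boldsymbol w^r\|\ge\frac{c_1\sqrt\ell}{T}.$$

*In its mistimed rounds, all messages are delivered at inner iteration 1.*

Take $\ell=\delta$ and $T=1$. On any graph with $\delta\le c_1^2/4$, every step size with $0<\gamma\alpha\le c_1\sqrt\delta/2$ admits a diverging schedule. This answers (P1). In particular, small steps cannot make Theorem 1 of Niwa et al. (2021) valid for all timings.

Next, consider the *double star*: two adjacent hubs, numbered 1 and 2, each with $n$ leaves. Give hub 1 and its leaves the cost $\frac\alpha2(w-1)^2$, and the other nodes the cost $\frac\alpha2(w+1)^2$. Call a round *ordered* if the message from hub 2 to hub 1 is delivered at iteration $K-1$ and all other messages at iteration $K$.

**Theorem 2 (one link).** *Fix $K\ge2$ and $\theta\in(0,1]$. There are $n_0$ and $c_2>0$, depending on $K$ and $\theta$, such that for each $n\ge n_0$ some periodic schedule of synchronous and ordered rounds, with period $\Theta(\sqrt n)$, has the following properties for $w^0=0$.*

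*(a) For every $\gamma$ with $0<\gamma\alpha\le c_2/\sqrt n$, the models grow exponentially along a subsequence of rounds.*

*(b) If $\theta<1$, the same holds when (1) is replaced by the exact step*

$$w_i\leftarrow\arg\min_w\ f_i(w)+\frac\eta2\sum_{j\in\mathcal E_i}(w-s_{i|j})^2,$$

*for every penalty $\eta\ge\alpha\sqrt n/c_2$.*

Part (b) is relaxed ADMM in the form studied under random activations by Bastianello et al. (2021). Thus no fixed relaxation parameter, however small, protects that method on all networks and for all penalties.

## 6. Convergence analysis of ADMM-ISVR

**Proof sketch**: a mistimed round moves the state by at most a constant times the residual $\|\boldsymbol v\|+\|\boldsymbol u\|$. Synchronous rounds dissipate the square of this residual. We show that the dissipation over $T$ rounds pays for one such move. Complete proofs are in the supplementary material.

**Theorem 3 (strongly convex).** *Let $\theta=1/2$, assume (D1) and (D2), and let $w^*$ minimize $f$. Suppose $0<\gamma\beta\le1/14$, and put*

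$$H=\frac1{\gamma\alpha}+\frac{\gamma\beta}{\delta}.$$

*There are absolute constants $c,C>0$ such that every $T$-sparse schedule with $T\ge C\sqrt H$ gives*

$$\|\boldsymbol w^r-w^*\|^2\le Ce^{-cr/H}\Big(|w^0-w^*|^2+\frac{\gamma^2}{\delta}\sum_i\pi_i|\nabla f_i(w^*)|^2\Big).$$

This range contains all strongly convex step sizes of Niwa et al. (2021). If $\beta\delta/\alpha\le1/196$, we may take $\gamma=\sqrt{\delta/(\alpha\beta)}$. Then $H=2\sqrt{\beta/(\alpha\delta)}$, which is the order of the worst-case lower bound of Scaman et al. (2017). This accelerated rate survives mistimed rounds spaced $C(\beta/(\alpha\delta))^{1/4}$ apart.

**Theorem 4 (non-convex).** *Let $\theta=1/2$, assume (D1), and suppose $\Delta=f(w^0)-\inf f$ is finite. Put $\zeta^2=\sum_i\pi_i|\nabla f_i(w^0)-\nabla f(w^0)|^2$. There are absolute constants $c,C>0$ such that, if $0<\gamma\beta\le c\delta$, every $T$-sparse schedule with $T\ge C/\sqrt\delta$ gives*

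$$\sum_{r\ge0}\Big(|\nabla f(\bar w^r)|^2+\beta^2\|\Pi\boldsymbol w^r\|^2\Big)\le C\Big(\frac\Delta\gamma+\frac{\zeta^2}\delta\Big).$$

The following corollary answers (P2).

**Corollary 5.** *For ADMM-ISVR, consider either of the following settings.*

*(i) Any connected graph, costs satisfying (D1) with $f$ bounded below, and $0<\gamma\beta\le c\delta$. Put $T_*=\delta^{-1/2}$.*

*(ii) A ring, costs satisfying (D1) and (D2), $\gamma\beta\le1/14$, and $\delta\le\gamma\alpha\le\sqrt{\delta\alpha/\beta}$. Put $T_*=(\gamma\alpha)^{-1/2}$.*

*If $T\ge CT_*$, all $T$-sparse schedules converge, in the sense of Theorem 4 for (i) and Theorem 3 for (ii). If $1\le T\le cT_*$, some $T$-sparse schedule diverges on quadratics in the class.*

*Proof.* For (i), use Theorem 4, and Theorem 1 with $\ell=\delta$ and $\alpha=\beta$. For (ii), we have $H\le2/(\gamma\alpha)$ in Theorem 3. Consecutive positive eigenvalues $2\sin^2(\pi j/N)$ of a ring with $N$ nodes have ratio at most 4, and the largest exceeds 1. Hence Theorem 1 applies with some $\ell\in[\gamma\alpha,4\gamma\alpha]$. ∎

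## 7. Conclusion

Using every link exactly once per round does not make ECL-ISVR stable, and decreasing the step size does not help. For the ADMM flavor, we determined the tolerated spacing of mistimed rounds up to constant factors in the two settings of Corollary 5. The constants are not optimized, and we ran no experiments. A matching convergence theorem for the PDMM flavor, stochastic gradients, and independent random timing remain open here.

## References

Bastianello, N., Carli, R., Schenato, L., and Todescato, M. Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence. *IEEE Trans. Automatic Control*, 2021.

Carnevale, G., Bastianello, N., Notarstefano, G., and Carli, R. ADMM-tracking gradient for distributed optimization over asynchronous and unreliable networks. arXiv:2309.14142, 2023.

Chen, C., He, B., Ye, Y., and Yuan, X. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Mathematical Programming*, 2016.

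Chow, Y. T., Wu, T., and Yin, W. Cyclic coordinate-update algorithms for fixed-point problems: Analysis and applications. *SIAM J. Scientific Computing*, 2017.

Hale, M. T., Nedić, A., and Egerstedt, M. Asynchronous multiagent primal-dual optimization. *IEEE Trans. Automatic Control*, 2017.

He, B. and Yuan, X. On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numerische Mathematik*, 2015.

Iutzeler, F., Bianchi, P., Ciblat, P., and Hachem, W. Asynchronous distributed optimization using a randomized alternating direction method of multipliers. arXiv:1303.2837, 2013.

Kato, T. *Perturbation Theory for Linear Operators*. Springer, 1966.

Landau, L. D. and Lifshitz, E. M. *Mechanics*, 3rd edition. Pergamon, 1976.

Liberzon, D. *Switching in Systems and Control*. Birkhäuser, 2003.

Niwa, K., Harada, N., Zhang, G., and Kleijn, W. B. Edge-consensus learning: Deep learning on P2P networks with nonhomogeneous data. *KDD*, 2020.

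Niwa, K., Zhang, G., Kleijn, W. B., Harada, N., Sawada, H., and Fujino, A. Asynchronous decentralized optimization with implicit stochastic variance reduction. *ICML*, 2021.

Peng, Z., Xu, Y., Yan, M., and Yin, W. ARock: An algorithmic framework for asynchronous parallel coordinate updates. *SIAM J. Scientific Computing*, 2016.

Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

Takezawa, Y., Niwa, K., and Yamada, M. Theoretical analysis of primal-dual algorithm for non-convex stochastic decentralized optimization. arXiv:2205.11979, 2022.

Villani, C. *Hypocoercivity*. Memoirs of the AMS, 2009.

Wei, E. and Ozdaglar, A. On the O(1/k) convergence of asynchronous distributed alternating direction method of multipliers. arXiv:1307.8254, 2013.

Zhang, G. and Heusdens, R. Distributed optimization using the primal-dual method of multipliers. *IEEE Trans. Signal and Information Processing over Networks*, 2017.

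# Supplementary material

Auxiliary symbols introduced in Secs. A, B, D and E are local to those sections.

## A. Proof of Theorem 1

Put $\Gamma=\ell+g$. The hypothesis gives $\ell\le c_1^2$ and $\Gamma\le c_1\sqrt\ell$. We fix $c_1$ last. For $\tau\le2K$ we have $|a_\tau-\chi^\tau|\le2g$, so (4) gives

$$w'=w+(1-\chi^\tau)v+O(\Gamma|v|),\qquad v'=\varsigma\chi^\tau v+2\theta b+O\big(\Gamma(|w|+|v|)\big).\tag{5}$$

Define

$$\nu=\frac{2\theta}{1-\varsigma a},\quad \omega=\sqrt{\rho\nu\theta\ell},\quad y=v-\nu b,\quad x_1=w+\frac{\rho y}{1-\varsigma a},\quad x_2=\frac{\rho\nu b}{\omega}.$$

Then $\omega$ is of order $\sqrt\ell$, $w=x_1+O(|y|)$, and $|v|\le|y|+C\omega|x|$. Every exchange gives $x_2'=x_2-\omega w'$ exactly. Let $R$ be clockwise rotation by the angle $\omega$.

**A synchronous round.** For $\tau=K$, (5) gives $y'=\varsigma ay$ and $x_1'=x_1+\omega x_2$, with errors $O(\Gamma(|x|+|y|))$. Hence

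$$|x'-Rx|\le C(\Gamma|x|+\omega|y|),\qquad |y'|\le\tfrac12|y|+C\Gamma|x|.\tag{6}$$

**A mistimed round and its successor.** The intervals are $1$ and $2K-1$. Put $q_1=\chi$ and $q_2=\chi^{2K-1}$, so that $q_1q_2=a^2$.

At the cost of an error $O(\Gamma|x|+|y|)$, we may take $y=0$ initially and hold $b$ fixed in (5). In units of $\nu b$, the variable $v$ then takes the values

$$1,\qquad v_1=1+\varsigma(q_1-a),\qquad v_2=1+\varsigma(q_2v_1-a).$$

In the same units, $x_1$ increases by

$$(1-q_1)+(1-q_2)v_1+\frac{\rho(v_2-1)}{1-\varsigma a}=2\rho-2\theta(q_1+q_2-2a),$$

as substitution of $\varsigma=0$ and $\varsigma=-1$ shows. Moreover, $q_1+q_2-2a=\chi(1-\chi^{K-1})^2\ge1/8$. The two rounds therefore give

$$x''=R^2x-d\omega\,(x_2,0)+O(\Gamma|x|+|y|),\qquad |y''|\le C(|y|+\omega|x|),\tag{7}$$

where $d=2\theta(q_1+q_2-2a)/\rho\in[1/8,4]$.

**The schedule.** Choose a small absolute $\epsilon$, then a large integer $T_0$ depending on $\epsilon$, and put $T'=T_0T$. Choose $c_1$ so small that $T'\Gamma\le\epsilon\omega$. Then $h=T'\omega\le C\epsilon$.

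Begin with $T'$ synchronous rounds, and repeat the following block. If $x_1x_2<0$, run the two rounds in (7). Otherwise run two synchronous rounds. In either case, follow them with $T'$ synchronous rounds. This schedule is $T$-sparse.

Suppose $|y|\le C_0\omega|x|$ before a run of $T'$ synchronous rounds, where $C_0$ is absolute. Induction on (6) shows that $|x|$ stays within a factor 2 of its starting value $X$, and that after $t$ rounds

$$|y|\le(2^{-t}C_0\omega+C\Gamma)X .$$

Summing the errors in (6), the run maps $x$ to $R^{T'}x+O(\epsilon\omega|x|)$. For large $T_0$, it ends with $|y|\le\epsilon\omega|x|$.

The initial state has $x\neq0$ and satisfies the supposition for a suitable $C_0$. By (6) and (7), so does the state two rounds into each block. Thus $|y|\le\epsilon\omega|x|$ at the start of every block.

**Growth.** Let $\varphi$ be the polar angle of $x$ at the start of a block. By (7), the block increases $\log|x|$ by

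$$\tfrac12d\omega\max(0,-\sin2\varphi)+O(\epsilon\omega).$$

It decreases $\varphi$ by $(T'+2)\omega+O(\omega)$, which lies in $[h/2,2h]$ for large $T_0$.

The condition $\sin2\varphi\le-1/2$ holds on two arcs of length $\pi/3$. Since $h$ is small, it holds for at least $1/20$ of the blocks in each full turn. The average gain per block is therefore at least $\omega(1/640-C\epsilon)\ge c\omega$.

Each block has at most $3T_0T$ rounds. In each turn, some block starts with $|x_1|\ge|x|/2$, and then $|w|\ge|x|/4$. Decreasing $c_1$ if necessary completes the proof. ∎

## B. Proof of Theorem 2

The following is a standard perturbation fact (compare Kato, 1966).

**Lemma 6.** *Let $A=A_0+\epsilon A_1+o(\epsilon)$ as $\epsilon\downarrow0$, with $A_0$ power bounded. Let $P$ be the spectral projection of $A_0$ at 1, let $J=PA_1P$, and let $r=\lfloor t/\epsilon\rfloor$ for fixed $t>0$. Then $A^r$ stays bounded and $A^rP\to e^{tJ}P$. If $A_0^k\to P$, then also $A^r\to e^{tJ}P$.*

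*Proof.* Use a norm with $\|A_0\|\le1$, so that $\|A^k\|\le e^{C\epsilon k}$. Solve $(\mathbf I-A_0)Y=(\mathbf I-P)A_1P$. Then

$$A(P+\epsilon Y)=(P+\epsilon Y)(\mathbf I+\epsilon J)+o(\epsilon),$$

and telescoping gives the first limit. For the second, $\limsup\|A^r(\mathbf I-P)\|\le C\|A_0^k(\mathbf I-P)\|$ for each fixed $k$. ∎

**Reduction.** Put $\epsilon=(n+1)^{-1/2}$. Let $g=\gamma\alpha$ in (a) and $g=\alpha/\eta$ in (b). It suffices to prove divergence eventually along every sequence with $\epsilon\to0$ and $g/\epsilon\to0$, using a schedule independent of $g$. In (b), set $a=0$ and $\rho=1$ below.

All leaves of a hub behave alike. Each side is described by its hub and leaf models $w_h,w_l$, and by $s_h=s_{h|l}$ and $s_l=s_{l|h}$. Put $p=\epsilon s_{1|2}$ and $q=\epsilon s_{2|1}$. Hub 1 sees $(\mathbf M\boldsymbol s)_1=(1-\epsilon^2)s_h+\epsilon p$, and a message from hub 2 performs

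$$p\leftarrow p-\theta(p+q)+2\theta\epsilon w_2 .$$

The rules at hub 2 are symmetric.

There is a fixed point with all models zero. On side 1 it has $s_h=-s_l=g$, and on side 2 the opposite values. It has $p=-q=-(2-\epsilon^2)g/\epsilon$ in (a), and $p=-q=-g/\epsilon$ in (b). Deviations from it evolve linearly. Each type of round has a matrix $A_0+\epsilon A_1+O(\epsilon^2+g)$, where $A_0$ decouples the two sides and $(p,q)$.

**The unperturbed maps.** On each side, $A_0$ conserves

$$Q=s_h+s_l+\frac{2\theta a}{\rho}(w_h+w_l),$$

and multiplies $w_h+w_l-s_h-s_l$ by $(1-2\theta)a$. On $(w_h-w_l,\,s_h-s_l)$ it has determinant $a$ and trace $1+a-2\theta\rho$. These last three eigenvalues lie strictly inside the unit circle. In (b) this uses $\theta<1$.

On $(p,q)$, a synchronous round conserves $p-q$ and multiplies $p+q$ by $1-2\theta$. An ordered round conserves $(1-\theta)p-q$ and multiplies $p+q$ by $(1-\theta)^2$.

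Both matrices $A_0$ are thus power bounded, and the powers of the ordered one converge. They have the same fixed space. In it, the four variables of side $i$ equal some $V_i$, and $p=-q=I$.

**The generators.** We find $J$ from the first-order changes of the conserved quantities on this space. The input $\epsilon I$ at hub 1 adds $\rho\epsilon I$ to $w_h$ and $2\theta\rho\epsilon I$ to $s_l$, hence $2\theta\epsilon I$ to $Q$. At hub 2 the signs are reversed. The conserved quantity of $(p,q)$ gains $2\theta\epsilon(V_2-V_1)$ in either type of round. With $U=V_1-V_2$, the sum $V_1+V_2$ is constant and

$$\dot U=hI,\qquad \dot I=-h_jU,\qquad h=\frac{2\theta\rho}{\rho+2\theta a},$$

where $h_0=\theta$ for synchronous rounds and $h_1=2\theta/(2-\theta)$ for ordered rounds.

**Resonance.** Let $t_j=\pi/(2\sqrt{hh_j})$, a quarter period, and let $r_j=\lfloor t_j/\epsilon\rfloor$. Alternate $r_0$ synchronous rounds with $r_1$ ordered rounds, starting with the synchronous ones.

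After normalization, the initial deviation tends to the pure $I$ direction. By Lemma 6, the first $r_0$ rounds take it, in the limit, to a nonzero vector in the pure $U$ direction.

From then on the period matrix is $A_{\rm syn}^{r_0}A_{\rm ord}^{r_1}$. By Lemma 6, it converges to a matrix whose nonzero eigenvalues are

$$-\sqrt{h_1/h_0},\qquad -\sqrt{h_0/h_1},\qquad 1,$$

with eigenvectors in the directions $U$, $I$ and $V_1+V_2$. The first is simple and dominant, with modulus $\sqrt{2/(2-\theta)}>1$.

A simple eigenvalue and its spectral projection vary continuously with the matrix. Eventually, therefore, the deviation has a nonzero component along a dominant eigenvector whose eigenvalue has modulus greater than 1 and whose model coordinates are nonzero. ∎

## C. One round of ADMM-ISVR

From now on $\theta=1/2$. Put

$$\psi=\|\boldsymbol v\|+\|\boldsymbol u\|,\qquad \hat m_{i|j}=m_{i|j}-\tfrac12(w_i+w_j).$$

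Jensen's inequality gives $\|\mathbf M\boldsymbol s\|\le\|\boldsymbol s\|$. On antisymmetric link variables, the adjoint of $\mathbf M$ maps $\boldsymbol w$ to $\frac12(w_i-w_j)$, and $\mathbf M\mathbf M^*=\mathbf L/2$. Consequently, for every $\boldsymbol b$ of mean zero,

$$\min\{\|\boldsymbol\lambda\|^2:\ \boldsymbol\lambda\text{ antisymmetric},\ \mathbf M\boldsymbol\lambda=\boldsymbol b\}=2\|\mathbf L^{-1/2}\boldsymbol b\|^2.\tag{8}$$

**Lemma 7.** *Assume (D1) and $\gamma\beta\le1/3$. Let unprimed and primed quantities refer to the start and end of a round.*

*(a) For any timing, $\|\boldsymbol w'-\boldsymbol w\|+\|\boldsymbol s'-\boldsymbol s\|\le C\psi$.*

*(b) In a synchronous round, every inner iterate is within $\|\boldsymbol v\|$ of $\boldsymbol w$. Moreover, $\hat{\boldsymbol m}'=0$,*

$$\|\boldsymbol w'-\boldsymbol w-\rho\boldsymbol v\|\le\rho\gamma\beta\|\boldsymbol v\|,\qquad \psi\le C(\|\boldsymbol w'-\boldsymbol w\|+\|\boldsymbol s'-\boldsymbol s\|).$$

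*Proof.* (a) Let $\Lambda_i^k$ be the length of the path of $w_i$ during the first $k$ inner iterations. Let $D_{i|j}$ be the change of $s_{i|j}$ by that time. Each directed link is served once, so (2) gives

$$|D_{i|j}|\le|u_{i|j}|+\Lambda_j^k+\tfrac12|D_{j|i}|.$$

Hence $\|\boldsymbol D\|\le2(\|\boldsymbol u\|+\|\boldsymbol\Lambda^k\|)$. By (1),

$$\|\boldsymbol\Lambda^{k+1}\|\le\|\boldsymbol\Lambda^k\|+(2\psi+4\|\boldsymbol\Lambda^k\|)/K .$$

It follows that $\|\boldsymbol\Lambda^K\|\le e^4\psi/2$, which proves (a).

(b) The $k$-th inner iterate satisfies $\boldsymbol w^{(k)}-\boldsymbol w=(1-\chi^k)(\boldsymbol v-\gamma\boldsymbol e_k)$. Here $\boldsymbol e_k$ is a convex combination of $\nabla F(\boldsymbol w^{(l)})-\nabla F(\boldsymbol w)$ over $l<k$. Since $\rho\le3/4$, induction gives $\|\boldsymbol w^{(k)}-\boldsymbol w\|\le\|\boldsymbol v\|$, and then the first displayed bound. The second follows from it and from $s'_{i|j}-s_{i|j}=u_{i|j}+w_j'-w_j$. Finally, (3) gives $\hat{\boldsymbol m}'=0$. ∎

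## D. Proof of Theorem 3

For a state $x=(\boldsymbol w,\boldsymbol s)$, use the norm $\|x\|^2=\frac a\rho\|\boldsymbol w\|^2+\|\boldsymbol s\|^2$, and note that $a/\rho\ge1/3$. We use two standard devices: monotone residuals of nonexpansive maps (as in He & Yuan, 2015), and a small cross term in the energy (as in Villani, 2009).

**Step 1: a synchronous round is nonexpansive.** In this step, all variables are differences between two runs, and $\boldsymbol G^{(k)}$ is the difference of gradients at the $k$-th inner iterate. The weights $p_k=\chi^{K-1-k}/(K\rho)$, $0\le k<K$, sum to 1. Put

$$\tilde{\boldsymbol G}=\sum_kp_k\boldsymbol G^{(k)},\qquad Q^2=\sum_kp_k\|\boldsymbol G^{(k)}\|^2,\qquad B=\sum_kp_k\langle\boldsymbol G^{(k)},\boldsymbol w^{(k)}\rangle .$$

Cocoercivity gives $Q^2\le\beta B$. Unrolling (1) gives

$$\mathbf M\boldsymbol s-\boldsymbol w'=\tfrac a\rho(\boldsymbol w'-\boldsymbol w)+\gamma\tilde{\boldsymbol G}.$$

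By (2), $s'_{i|j}$ is the average of $s_{i|j}$ and $2w_j'-s_{j|i}$. The parallelogram law therefore gives

$$\|\boldsymbol s'\|^2=\|\boldsymbol s\|^2-\|\boldsymbol s'-\boldsymbol s\|^2-2\langle\boldsymbol w',\mathbf M\boldsymbol s-\boldsymbol w'\rangle .$$

Together these yield $\|x'\|^2=\|x\|^2-\|x'-x\|^2-2\gamma\langle\tilde{\boldsymbol G},\boldsymbol w'\rangle$.

With $\rho_k=1-\chi^k$, we also have

$$\boldsymbol w^{(k)}-\boldsymbol w=\frac{\rho_k}\rho(\boldsymbol w'-\boldsymbol w)+\gamma\rho_k\tilde{\boldsymbol G}-\frac\gamma K\sum_{l<k}\chi^{k-1-l}\boldsymbol G^{(l)} .$$

Since $1/K\le3p_l$, this implies $\|\boldsymbol w^{(k)}-\boldsymbol w'\|\le\|\boldsymbol w'-\boldsymbol w\|+4\gamma Q$. Therefore

$$-2\gamma\langle\tilde{\boldsymbol G},\boldsymbol w'\rangle\le-2\gamma B+\tfrac16\|\boldsymbol w'-\boldsymbol w\|^2+14\gamma^2Q^2 .$$

Using $\gamma\beta\le1/14$, we obtain

$$\|x'\|^2\le\|x\|^2-\tfrac12\|x'-x\|^2-\gamma B.\tag{9}$$

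Let $e(x)$ be the distance by which a synchronous round would move $x$. By (9), $e$ is 2-Lipschitz and does not increase over synchronous rounds. By Lemma 7(b), $\psi\le Ce$.

**Step 2: a Lyapunov function.** Put $\boldsymbol z=\boldsymbol w-w^*$ and $\boldsymbol b=\mathbf M\boldsymbol\lambda-\gamma\nabla F(w^*)$. By (8), the distance $d$ to the set $\{\psi=0\}$ satisfies

$$d^2=\tfrac a\rho\|\boldsymbol z\|^2+\|\boldsymbol m-w^*\|^2+2\|\mathbf L^{-1/2}\boldsymbol b\|^2 .$$

Consider a synchronous round that starts with $\hat{\boldsymbol m}=0$, so that $\|\boldsymbol m-w^*\|\le\|\boldsymbol z\|$. Apply Step 1 to this run and the nearest point of $\{\psi=0\}$. This gives

$$d'^2\le d^2-\tfrac12e^2-\gamma B .$$

Strong convexity and Lemma 7(b) give $\|\boldsymbol z\|^2+\|\boldsymbol z'\|^2\le C(B/\alpha+e^2)$. The round acts as

$$\boldsymbol z'=\boldsymbol z+\rho\big(\boldsymbol b-\tfrac12\mathbf L\boldsymbol z-\gamma\tilde{\boldsymbol G}\big),\qquad \boldsymbol b'=\boldsymbol b-\tfrac12\mathbf L\boldsymbol z'.$$

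For $\Theta=\langle\boldsymbol z,\mathbf L^{-1}\boldsymbol b\rangle$, Young's inequality and $\|\tilde{\boldsymbol G}\|^2\le\beta B$ give

$$\begin{aligned}\Theta'-\Theta&=\rho\|\mathbf L^{-1/2}\boldsymbol b\|^2-\tfrac\rho2\langle\boldsymbol z,\boldsymbol b\rangle-\rho\gamma\langle\tilde{\boldsymbol G},\mathbf L^{-1}\boldsymbol b\rangle-\tfrac12\|\Pi\boldsymbol z'\|^2\\&\ge cd^2-C(H\gamma B+e^2).\end{aligned}$$

In every state, $|\Theta|\le Cd^2/\sqrt\delta$. Also $H\ge2/\sqrt\delta$ and $H\ge14$. For a small absolute $\epsilon$, the quadratic form $\Phi=d^2-\epsilon\Theta/H$ is thus comparable to $d^2$. Over the round under consideration,

$$\Phi'\le\Phi-\frac{c_0}H\Phi-\frac14e^2\tag{10}$$

for an absolute $c_0>0$.

**Step 3: mistimed rounds.** We may take $T=\lceil C_1\sqrt H\rceil$, with $C_1$ large. To each mistimed round $r$, attach the group of rounds $r-T+2,\dots,r+1$. These groups are disjoint. Inequality (10) applies to the first $T-2$ rounds of each group, and to all rounds outside the groups.

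Both $\Phi$ and $e$ are nonincreasing over those $T-2$ rounds. They therefore decrease $\Phi$ by at least

$$(T-2)\big(c_0\Phi_r/H+e_r^2/4\big).$$

By Lemma 7(a) and Step 1, the last two rounds of the group move the state by at most $Ce_r$. For large $T$, they increase $\Phi$ by at most

$$C\big(e_r\sqrt{\Phi_r}+e_r^2\big)\le C'\Phi_r/T+(T-2)e_r^2/4 .$$

For large $C_1$, the net decrease over the group is at least $c_0(T-2)\Phi_r/(2H)$.

Since $e\le2d$, we have $\Phi_{r+1},\Phi_{r+2}\le C\Phi_r$. The group consequently divides $\Phi$ by at least $1+cT/H$, and $\Phi$ never exceeds a constant times its value at the start of the group. As $T/H$ is bounded, it follows that $d_r^2\le C\exp(-cr/H)\,d_0^2$ for all $r$. Evaluating $d_0$ proves the theorem. ∎

## E. Proof of Theorem 4

Let $\epsilon$ be a small absolute constant. Assume $\gamma\beta\le\epsilon^2\delta$, and take $T=\lceil1/(\epsilon\sqrt\delta)\rceil$. Let $\mathcal I$ be the set of mistimed rounds, and put $j_r=\psi_r\mathbf 1[r\in\mathcal I]$ with $j_{-1}=0$.

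Fix a horizon $R$. With all sums over $0\le r\le R$, write

$$[\psi]^2=\sum_r|\psi_r|^2,\qquad [\psi]_{\mathcal I}^2=T\sum_{r\in\mathcal I}|\psi_r|^2,$$

and likewise for other sequences. Put $X=[\psi]+[\psi]_{\mathcal I}$. Then $[j]\le X/\sqrt T\le C\sqrt\epsilon X$.

**Step 1: a perturbed linear recursion.** Let $\boldsymbol G^r=\nabla F(\boldsymbol w^r)$ and $\boldsymbol b^r=\mathbf M\boldsymbol\lambda^r-\gamma\Pi\boldsymbol G^r$. Then

$$\boldsymbol v=\boldsymbol b-\tfrac12\mathbf L\boldsymbol w-\gamma\bar G+\mathbf M\hat{\boldsymbol m},\qquad u_{i|j}=\tfrac12(w_j-w_i)-\hat m_{i|j}.$$

Lemma 7 gives $\|\hat{\boldsymbol m}^r\|\le Cj_{r-1}$, which vanishes for $r\in\mathcal I$. Define $\boldsymbol\xi^r$ and the mean-zero vector $\boldsymbol\eta^r$ by

$$\begin{aligned}\boldsymbol w^{r+1}&=\boldsymbol w^r+\rho\big(\boldsymbol b^r-\tfrac12\mathbf L\boldsymbol w^r-\gamma\bar G^r\big)+\boldsymbol\xi^r,\\ \boldsymbol b^{r+1}&=\boldsymbol b^r-\tfrac12\mathbf L\boldsymbol w^{r+1}+\mathbf L^{1/2}\boldsymbol\eta^r.\end{aligned}\tag{11}$$

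We claim that $(\boldsymbol\xi^r,\boldsymbol\eta^r)$ is the sum of a *sparse* part of norm at most $C(j_r+j_{r-1})$ and a *dense* part of norm at most $C\epsilon^2\sqrt\delta\,\psi_r$.

For $\boldsymbol\xi^r$, this is Lemma 7 together with the bound on $\hat{\boldsymbol m}^r$. The change of gradients contributes at most $C\gamma\beta\psi_r/\sqrt\delta$ to $\|\boldsymbol\eta^r\|$. The remaining contribution comes from the deviation of $\boldsymbol\lambda^{r+1}$ from (3). This deviation is antisymmetric with norm at most $Cj_r$, so (8) applies.

**Step 2: response of the recursion.** Put $x^r=(\Pi\boldsymbol w^r,\mathbf L^{-1/2}\boldsymbol b^r)$ and $Y_r=\|\mathbf L^{1/2}x^r\|$. Then $\|x^0\|\le\gamma\zeta/\sqrt\delta$ and

$$\psi_r\le C\big(Y_r+\gamma|\bar G^r|+j_{r-1}\big).\tag{12}$$

On an eigenspace with eigenvalue $\ell>0$, the unperturbed recursion is

$$w'=(1-\rho\ell/2)w+\rho\sqrt\ell\,z,\qquad z'=z-\sqrt\ell\,w'/2 .$$

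It multiplies $(1-\rho\ell/2)|w|^2+2\rho|z|^2$ by exactly $1-\rho\ell/2$. Hence the response of $\mathbf L^{1/2}x$ on this eigenspace, $t$ rounds after a unit input, is at most $C\sqrt\ell\exp(-\ell t/8)$.

The sum of $\exp(-\ell t/8)$ is at most:

- $C/\ell$ over all times;
- $C(1+1/(\ell T))$ over $T$-separated times;
- $C/(\ell T)$ over $t=kT-1$, $k\ge1$.

Apply the Schur test on each eigenspace, and add squares. This bounds the gain from inputs to $Y$ in unweighted $\ell^2$ norms as follows.

| Input | Output at all rounds | Output at rounds in $\mathcal I$ |
|---|---|---|
| Dense | $C/\sqrt\delta$ | $C\sqrt{1+1/(\delta T)}$ |
| Sparse | $C\sqrt{1+1/(\delta T)}$ | $C/(T\sqrt\delta)$ |

Our choice of $T$ gives $1/\epsilon\le T\sqrt\delta\le2/\epsilon$ and $1+1/(\delta T)\le C\epsilon T$. The initial state contributes at most $C\|x^0\|$ to each of $[Y]$ and $[Y]_{\mathcal I}$. For the latter, we use that the first mistimed round has index at least $T-1$. Altogether,

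$$[Y]+[Y]_{\mathcal I}\le C\sqrt\epsilon X+C\|x^0\|.\tag{13}$$

**Step 3: closing the loop.** Lemma 7 gives $|\bar G^{r+1}-\bar G^r|\le C\beta\psi_r$. For $r\in\mathcal I$, compare $\bar G^r$ with each value in the window $(r-T,r]$. By Cauchy–Schwarz, with sums over this window,

$$T|\bar G^r|^2\le2\sum_{r'}|\bar G^{r'}|^2+C\beta^2T^2\sum_{r'}\psi_{r'}^2 .$$

The windows are disjoint and $\gamma\beta T\le C\epsilon$. Hence $\gamma[\bar G]_{\mathcal I}\le C\gamma[\bar G]+C\epsilon X$.

Insert this and (13) into (12). For small $\epsilon$, the multiples of $X$ on the right can be absorbed, leaving

$$X+[Y]\le C\gamma Z,\qquad Z=[\bar G]+\zeta/\sqrt\delta .$$

Since $\|\Pi\boldsymbol w^r\|\le Y_r/\sqrt\delta$, we obtain

$$[\bar G-\nabla f(\bar w)]\le\beta\big[\|\Pi\boldsymbol w\|\big]\le C\epsilon^2Z.\tag{14}$$

In particular, $Z\le2([\nabla f(\bar w)]+\zeta/\sqrt\delta)$.

**Step 4: descent.** Averaging (11) gives

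$$\bar w^{r+1}=\bar w^r-\rho\gamma\big(\nabla f(\bar w^r)+\varepsilon^r\big),\qquad \varepsilon^r=\bar G^r-\nabla f(\bar w^r)-\bar\xi^r/(\rho\gamma).$$

Steps 1 and 3 give $[\varepsilon]\le C\sqrt\epsilon Z$. Because $\rho\gamma\beta\le1$, smoothness yields

$$f(\bar w^{r+1})\le f(\bar w^r)-\tfrac{\rho\gamma}2|\nabla f(\bar w^r)|^2+\tfrac{\rho\gamma}2|\varepsilon^r|^2 .$$

Summing over $r$, we find

$$[\nabla f(\bar w)]^2\le\frac{2\Delta}{\rho\gamma}+C\epsilon\Big([\nabla f(\bar w)]^2+\frac{\zeta^2}\delta\Big).$$

Absorb the gradient term on the right, use (14) for the consensus error, and let $R\to\infty$. ∎
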